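# The optimal nonlinear complexity profile of an infinite sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $nlc(\mathbf s_N)$ be the nonlinear complexity of the first $N$ terms of an infinite sequence $\mathbf s$ over a finite alphabet. It is proved that
$$\liminf_{N\to\infty}\frac{nlc(\mathbf s_N)}{N}\le\frac{25-4\sqrt{10}}{31}=0.39841\ldots,$$
and that equality is attained over every alphabet with at least two letters. The sequences attaining equality are classified: up to a finite prefix, they are the non-periodic morphic images of one explicit binary sequence. For every other sequence the lower limit is at most $25/63=0.39682\ldots$. The main step is a rigidity theorem: a lower limit above $25/63$ forces the sequence to have only $m+O(1)$ distinct factors of length $m$.

## 1 Introduction

The length of the shortest feedback shift register (FSR) that reproduces a sequence is a standard measure of how hard the sequence is to predict. Linear feedback gives the linear complexity. Arbitrary feedback gives Jansen's nonlinear complexity, also called maximum order complexity [6]. Since a keystream is observed term by term, one wants to control the whole *profile*, that is, the complexities of all prefixes. The best profile is well understood in the linear case. The lower limit of the linear complexity divided by $N$ is at most $1/2$, and the binary sequences with the perfect profile $\lceil N/2\rceil$ were characterized by Wang and Massey [13]. See [7, 9] for surveys.

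Work on large nonlinear complexity has mostly treated one length or one period at a time. Liang, Zeng, Xiao and Sun [8] constructed and counted all binary sequences of length $N$ with nonlinear complexity at least $N/2$. Periodic sequences were studied in [14], and constructions over large finite fields were given in [11]. For infinite sequences over a fixed alphabet, individual examples are known. For instance, the profiles of the Thue–Morse and Rudin–Shapiro sequences eventually stay above $N/5$ and $N/6$ respectively [12]. In the other direction, Jansen's bound on the jumps of a profile shows that
$$\kappa(\mathbf s)=\liminf_{N\to\infty} nlc(\mathbf s_N)/N$$
never exceeds $1/2$.

This paper determines how large the nonlinear complexity can be at all lengths simultaneously. We prove that, over any finite alphabet with at least two letters, the maximum of $\kappa$ is
$$\gamma=\frac{25-4\sqrt{10}}{31}.$$
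We find all sequences with $\kappa=\gamma$, and show that $\kappa$ takes no value strictly between $25/63$ and $\gamma$ (Theorem 3). Thus every infinite sequence has infinitely many prefixes with nonlinear complexity below $0.3985N$.

The closest earlier results come from combinatorics on words. Cassaigne [2] solved the analogous extremal problem for the shortest prefix containing *all* factors of a given length. Bugeaud and Kim [1] found the optimal repetition exponent of *Sturmian and quasi-Sturmian* words. They obtained the constant $1/\gamma=5/3+4\sqrt{10}/15$, and showed that the Sturmian optimum is isolated. Neither the constant nor our extremal sequence is therefore new, and Subsection 5.1 is the counterpart of their optimization.

In both of those problems the number of factors is controlled from the outset. A large nonlinear complexity supplies only one long repeated factor in each prefix, and $\kappa>0$ is compatible with exponentially many factors. Our main contribution is to show that an arbitrary sequence with $\kappa>25/63$ is quasi-Sturmian (Theorem 2). A weighted count first gives infinitely many lengths at which only one factor has two successors. An extremal argument then bounds the number of factors, and this bound is used to exclude all further branching. Counting by repeated suffixes [4] and coding by return words [5] are standard tools.

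Section 2 fixes the notation. Section 3 relates the jumps of a profile to return words. Section 4 proves the rigidity theorem. Section 5 determines the optimal profile and the extremal sequences, and Section 6 concludes.

## 2 Preliminaries

Let $q\ge2$, and let $\mathbf s=s_0s_1s_2\cdots$ be an infinite sequence over $\mathbb Z_q$.

**Definition 1** ([6]). For a finite sequence $X$, $nlc(X)$ is the least number of stages of an FSR, with arbitrary feedback function, that outputs $X$.

We use the following notation.

- $\mathbf s_N=s_0\cdots s_{N-1}$, and $|X|$ is the length of a word $X$.
- A *factor* is a block of consecutive terms, and $p(m)$ is the number of distinct factors of $\mathbf s$ of length $m$. The sequence is *quasi-Sturmian* if $p(m)-m$ is eventually constant.
- A word is *special* in $X$ if it occurs in $X$ with two different successors.
- $R(N)$ is the greatest length of a special word in $\mathbf s_N$, or $-1$ if there is none.
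- $\operatorname{lcs}(X,Y)$ is the length of the longest common suffix of $X$ and $Y$.
- $\lambda=2.52=63/25$ and $\mu=\lambda-1=1.52$.

**Lemma 1** ([6]). *$nlc(\mathbf s_N)=R(N)+1$.*

**Lemma 2** ([10]). *A sequence that is not ultimately periodic has a special word of every length, and hence satisfies $p(m)\ge m+1$.*

An ultimately periodic sequence has a bounded profile. In Sections 3, 4 and 5.1 we assume that $\mathbf s$ is not ultimately periodic. If $\kappa(\mathbf s)>25/63$, then
$$N\le\lambda R(N)\quad\text{for all large }N. \tag{1}$$

## 3 Some properties of special words

### 3.1 Jumps and simple levels

For $N\ge1$, let $K(N)$ be the length of the longest suffix of $\mathbf s_N$ that occurs in $\mathbf s_{N-1}$. Then $K(1)=0$ and $K(N+1)\le K(N)+1$.

We say that *level $m$ is crossed at time $N$* if $K(N+1)\le m\le K(N)$. This means that the suffix of $\mathbf s_N$ of length $m$ has occurred before and now gains a new successor. Three facts follow.

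- Level $m$ is crossed $p(m+1)-p(m)$ times altogether.
- There are $N-1-K(N)$ crossings before time $N$.
- The levels crossed before time $N$ are $0,1,\dots,R(N)$.

A level is *simple* if it is crossed exactly once. Equivalently, $\mathbf s$ has one special word of that length, with exactly two successors. Put
$$D(m)=p(m+1)-m .$$
Then $D(m)=D(m-1)$ if $m$ is simple, and $D(m)>D(m-1)$ otherwise.

Let $b_1<b_2<\cdots$ be the times $N$ with $R(N+1)>R(N)$. We call $c_k=R(b_k+1)=K(b_k)$ the $k$th *record*, and put
$$d_k=b_k-c_k-c_{k-1}\qquad(k\ge2).$$

**Lemma 3.** *We have $2\le d_k\le d_{k+1}$. If $m\le c_k$ is simple, then $D(m)\le d_{k+1}$. Under (1), for all large $k$,*
$$c_{k+1}\le\mu c_k-d_{k+1},\qquad d_{k+1}<0.52\,c_k. \tag{2}$$

*Proof.* Call a crossing repeated if it is not the first crossing of its level. By the facts above, $d_k-2$ counts the repeated crossings before time $b_k$, and $D(m)-2$ counts all repeated crossings of levels at most $m$.

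If $m\le c_k$ is simple, then $K(N)>m$ for all $N\ge b_{k+1}$, since otherwise $m$ would be crossed again. So no level at most $m$ is crossed from time $b_{k+1}$ on, and $D(m)\le d_{k+1}$. Finally, (2) follows from (1) with $N=b_{k+1}$. ∎

**Proposition 1.** *Under (1), there are infinitely many simple levels.*

*Proof.* Give a crossing of level $m\ge1$ the weight $\log(1+1/m)$, and put $\eta=0.52\mu<1$. Let stage $k$ consist of the times $b_k\le N<b_{k+1}$, with $k$ large. It contains
$$L=c_k-c_{k-1}+d_{k+1}-d_k$$
crossings. List them by time, and from the top down at each time. If $a$ of them precede time $N$, then $K(N)=c_k-a+(N-b_k)\ge c_k-a$. Hence the $a$th crossing in the list has level at least $c_k+1-a$.

By (2), $d_{k+1}\le\eta c_{k-1}$. The weighted arithmetic–geometric mean inequality now gives
$$c_k+1-L\ge(c_{k-1}+1)\Big(1-\eta+\eta\frac{d_k}{d_{k+1}}\Big)\ge(c_{k-1}+1)\Big(\frac{d_k}{d_{k+1}}\Big)^{\eta}.$$
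So stage $k$ crosses only levels above $(1-\eta)c_{k-1}$, and its total weight is at most
$$\log\frac{c_k+1}{c_{k-1}+1}+\eta\log\frac{d_{k+1}}{d_k}.$$

Fix a large $k_0$. Stages $k_0,\dots,l$ have total weight at most $(1+\eta)\log c_l+O(1)$. They contain all crossings of the levels in $(c_{k_0},(1-\eta)c_l]$. If every large level were crossed at least twice, these crossings would weigh at least $2\log c_l-O(1)$, a contradiction. ∎

### 3.2 Return words at a simple level

Let $m$ be simple, with special word $w$. A *cut* is a position at which an occurrence of $w$ starts. By Lemma 2 applied to the tails of $\mathbf s$, both successors of $w$ occur infinitely often. After the successor of $w$, every letter is forced until $w$ appears again. Cutting at all the cuts therefore gives
$$\mathbf s=S\,X_1X_2X_3\cdots,$$
where the *blocks* $X_a$ take two values, one for each successor of $w$. The two values differ, because $X_aw$ begins with $w$ and its successor.

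Let $e=X_1$, let $f$ be the other block, and put $E=|e|$ and $F=|f|$. Neither block is a suffix of the other or of $S$, since that would produce an extra cut.

**Definition 2.** A simple level is a *pivot* if $e$ and $f$ end in different letters.

**Lemma 4.** *Let $m$ be simple.*

*(i) $p(m+1)$ is the number of distinct nonempty suffixes of $S$, $e$ and $f$. Also $E+F\ge m+2$.*

*(ii) Let $z$ be the longest common suffix of $e$ and $f$, and let $g=|z|<\min(E,F)$. The levels $m,\dots,m+g$ are simple, and $m+g$ is a pivot with the same two block lengths. Its cuts are those of level $m$ moved $g$ places to the left, except that the first is lost unless $S$ ends in $z$.*

*Proof.* (i) A factor of length $m+1$ determines the nonempty word $v$ running from its start to the next cut. Conversely, the factor is a prefix of $vw$. This proves the first claim. The second follows by applying it and Lemma 2 to $X_1X_2\cdots$.

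(ii) Every longer special word ends in $w$, and every cut except possibly the first is preceded by $z$. So the special words of the stated lengths are suffixes of $zw$. The blocks at level $m+g$ are obtained from $e$ and $f$ by moving the suffix $z$ to the front, and they end in different letters. ∎

At a pivot $n$, write the block sequence as
$$y=X_1X_2\cdots=e^{r}f^{i}e^{j}f\cdots\qquad(r,i,j\ge1),$$
and define
$$\rho=\operatorname{lcs}(S,e),\qquad \sigma=\operatorname{lcs}(S,f),\qquad \tau=|S|-\rho-\sigma,$$
$$h=\rho+(r-1)E,\qquad G=\sigma+E,\qquad H=(i-1)F,\qquad D=D(n).$$
Here $\rho<E$, $\sigma<F$, $\rho\sigma=0$ and $\tau\ge0$. Lemma 4(i) gives
$$E+F>n,\qquad D=\tau+E+F-n>\tau. \tag{3}$$

A *fork* is a pair of cuts, one followed by $e$ and the other by $f$. Its *depth* is the lcs of the two prefixes of $\mathbf s$ ending at these cuts. To compute it, compare blocks backwards until two different blocks meet. If $S$ meets $e$ or $f$ first, add $\rho$ or $\sigma$ respectively. The special words of length at least $n$ are exactly the words $vw$ such that $v$ precedes both cuts of a fork.

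For a fork of positive depth, the common suffix ends in the last letter of $e$ or in that of $f$. Let $T_e$ and $T_f$ be the suprema of the depths of these two kinds of forks, with the value $0$ if there is no such fork. Runs always mean maximal runs of blocks in $y$.

**Lemma 5.** *At a pivot $n$ the following hold.*

*(i) $D(n+\beta)\ge D+\beta$ for every integer $\beta$ with $0\le\beta\le\min(T_e,T_f)$.*

*(ii) $T_e\ge h$. If some run of $e$ has length different from $r$, then $T_e\ge G$.*

*(iii) $T_f\ge H$. If some run of $f$ has length different from $i$, then $T_f\ge E+F$.*

*Proof.* For (i), there are at least two special words of each length in $(n,n+\beta]$.

The cuts after $Se^{r-1}$ and $Se^r$ form a fork of depth $h$. The cuts after $Se^rf^{i-1}$ and $Se^rf^i$ form a fork of depth $H$.

Given two runs of the same block with lengths $a<a'$, the cuts after $a$ blocks of each form a fork. For the first run of $e$ and a later one, its depth is $aE+\sigma$. For two runs of $f$, its depth is at least $aF+E$. ∎

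The next lemma describes two ways of passing to a higher pivot. Primes refer to the new pivot.

**Lemma 6.** *Let $n$ be a pivot.*

*(i) Suppose that every run of $e$ has length $r$, that $h<F$, and that $i\ge2$. Then $n'=n+F$ is a pivot, the levels in $(n+h,n']$ are simple, and*
$$S'=Se^r,\quad e'=f,\quad f'=fe^r,\quad r'=i-1,\quad \rho'=0,\quad\sigma'=\sigma+rE.$$

*(ii) Suppose that $ff$ does not occur in $y$. Then $n'=n+E$ is a pivot, the levels in $[n,n']$ are simple, and $S'=S$. If $r\ge2$, then $(e',f',\rho',\sigma')=(e,ef,\rho,\sigma)$ and $r'=r-1$. If $r=1$, then $(e',f',\rho',\sigma')=(ef,e,\sigma,\rho)$.*

*Proof.* (i) A cut followed by $e$ is preceded by $Se^a$ or $fe^a$ with $a<r$, so $T_e=h$. The special words with lengths in $(n+h,n+F]$ are therefore suffixes of $fw$. The occurrences of $fw$ start exactly at the cuts followed by $f$, which gives the new data.

(ii) Every cut followed by $f$ is preceded by $e$, so $T_f=0$. Now argue in the same way with $ew$. ∎

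### 3.3 Inequalities at a pivot

Let $u$ be a prefix of $y$ containing both blocks, and let $|u|$ be its length in letters. Let $\operatorname{dep}(u)$ be the largest depth of a fork whose cuts both start blocks of $u$. These are the forks visible in the prefix $Suw$ of $\mathbf s$, so
$$R(|S|+|u|+n)=n+\operatorname{dep}(u).$$

**Proposition 2.** *Let $n\ge1$ be a pivot. The least record $c_k\ge n$ equals $n+h$, and $c_{k-1}+d_k=\tau+G$. If (1) holds and $n$ is large, then*
$$h\le0.52\,n,\qquad n+h\le\mu(\tau+G), \tag{4}$$
*and every prefix $e^rfv$ of $y$ satisfies*
$$h+\sigma+|v|\le\theta+\lambda\operatorname{dep}(e^rfv),\qquad\text{where }\theta=0.52\,n-D. \tag{5}$$

*Proof.* No fork is visible in $Se^rw$, and the next letter reveals forks of largest depth $h$. Hence $c_k=n+h$ and $b_k=|Se^rw|=n+h+\tau+G$. Inequalities (4) follow from $c_k\le\mu c_{k-1}$ and $c_{k-1}\le\min(n,\tau+G)$.

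By (3), the word $Se^rfvw$ has length $2n+D+h+\sigma+|v|$. Applying (1) to this length gives (5). ∎

The instances of (5) used most often are listed in Table 1.

**Table 1.** Instances of inequality (5).

| | Prefix | Condition | Inequality |
|---|---|---|---|
| (I1) | $e^rf$ | none | $\sigma\le\theta+\mu h$ |
| (I2) | $e^rf^i$ | $i\ge2$ | $h+\sigma+H\le\theta+\lambda\max(h,\sigma)$ |
| (I3) | $e^rf^ie$ | none | $h+G+H\le\theta+\lambda\max(h,H)$ |
| (I4) | $e^rf^ie^r$ | $j\ge r$ | $h+G+H+(r-1)E\le\theta+\lambda\max(h,H)$ |
| (I5) | $e^rf^ie^rf$ | $j=r$ | $h+G+H+(r-1)E+F\le\theta+\lambda\max(h,H)$ |

## 4 Structure of sequences with a large profile

Throughout this section $\mathbf s$ satisfies (1).

### 4.1 A first bound on the number of factors

The idea is to choose a simple level at which $D$ is as large as possible compared with the next record. Condition (1) then forces further branching just above that level, which would make this ratio larger still.

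**Theorem 1.** *Under (1), $\limsup_{m\to\infty}D(m)/m\le0.3952<1/\lambda$.*

*Proof.* Call $k$ good if $(c_{k-1},c_k]$ contains a simple level, and let $m_k$ be the largest such level. By Proposition 1 there are infinitely many good $k$. By Lemma 3,
$$\delta=\limsup_{k\text{ good}}D(m_k)/c_k\le0.52.$$

Fix a small $\varepsilon>0$. We claim that, for large $k$ and all $m\ge c_k$,
$$D(m)\le(\delta+\varepsilon)(\mu m-d_{k+1}). \tag{6}$$
Let $m'+1$ be the first simple level above $m$, and let $c_l\le m'<c_{l+1}$. Then $l\ge k$ and $l+1$ is good. By (2),
$$D(m)+m'-m\le D(m')\le D(m_{l+1})\le(\delta+\varepsilon)c_{l+1}\le(\delta+\varepsilon)(\mu m'-d_{k+1}).$$
Since $(\delta+\varepsilon)\mu<1$, this proves (6). As $0.26\mu=0.3952$, it remains to show that $\delta\le0.26$.

Suppose that $\delta>0.26$. Let $k\to\infty$ through good indices with $D(m_k)/c_k\to\delta$, and **measure all lengths in units of $c_k$**. Put $D=D(m_k)$ and $\xi=0.52-D$, so that $0<\xi<0.26$.

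Let $n$ be a pivot with $D(n)=D$, and let $\beta\le\min(T_e,T_f)$ be a length with $1\le n+\beta\le2$. Lemma 5(i), inequality (6) and $d_{k+1}\ge D$ give $D+\beta\le D(\mu(n+\beta)-D)+o(1)$. Equivalently,
$$(1-\mu D)\beta\le D\big(\xi+\mu(n-1)\big)+o(1). \tag{7}$$
We shall also use
$$D\xi\le0.0676,\qquad D\xi\le0.13(1-\mu D),\qquad 1-\mu D>0.2. \tag{8}$$
The middle inequality holds because $D^2-0.7176D+0.13$ has negative discriminant.

**Case A: $n=m_k$ is a pivot.** By Proposition 2 and (3),
$$n+h=1,\qquad h<0.343,\qquad G>1/\mu-D>\xi+0.137,\qquad\theta=\xi-0.52h.$$
If $T_f\ge h$, then (7) with $\beta=h$ gives $h\le D\xi+o(1)$. Thus
$$T_f\ge h\ \Longrightarrow\ h<0.07. \tag{9}$$
Writing $x^+=\max(x,0)$, inequality (I3) becomes
$$G+H\le\xi+h+\lambda(H-h)^+. \tag{10}$$

Suppose that $i=1$. Then (10) gives $h>0.137$, so $n<1$. By the choice of $m_k$, the level following $n$ is not simple. By Lemma 6(ii), $ff$ occurs in $y$. Lemma 5(iii) gives $T_f\ge E+F>h$, contradicting (9).

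Hence $i\ge2$, and $G+H\ge E+F>1-h$. If $H\le h$, then (10) gives $1<\xi+2h<0.95$. So $T_f\ge H>h$, and (9) gives $h<0.07$ and $n>0.93$. Inequalities (I1) and (I2) now yield
$$\sigma\le\xi+h,\qquad H-h\le\xi+\mu(\sigma-h)^+\le\lambda\xi. \tag{11}$$
If $r\ge2$, then $E\le h$, and $1<h+E+F\le3h+\lambda\xi<0.87$. Therefore $r=1$.

Suppose that $j=1$. By (I5),
$$\sigma+n<G+F\le\xi+\mu(H-h).$$
If $\sigma=0$, this and (11) give $n<\lambda\xi<0.66$. If $\sigma>0$, then $h=0$, and they give
$$1<\lambda\xi+(\mu^2-1)\sigma\le\lambda\mu\xi<0.996.$$
Both are impossible.

So $j\ge2$, and $T_e\ge G$. Apply (7) and (8) with $\beta=\min(G,H)>h$. Since $n\le1$, we get $\beta<0.131$. As $G>0.137$, this means $H<0.131$. Then (10) gives $0.93<G+H\le\xi+\lambda H<0.6$, a contradiction.

**Case B: $m_k$ is not a pivot.** By Lemma 4(ii) the following level is simple, so $m_k=c_k=1$. Let $S_0X_1X_2\cdots$ be the decomposition at this level. Take $z$ and $g>0$ from Lemma 4(ii), and consider the pivot $n=1+g$.

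Let $X_1^a$ be the first run of blocks at level $c_k$. That level is crossed when the successor for the next block is read, and the record set at that time is $c_k$ itself. Hence $\operatorname{lcs}(S_0X_1^{a-1},S_0X_1^a)=0$. It follows that $a=1$ and that $S_0$ does not end in the last letter of $z$.

Write $X_1=Yz$. At the pivot $n$ we then have $S=S_0Y$ and $f=zY$. Thus
$$\rho=0,\qquad\sigma=F-g,\qquad\tau=|S_0|,\qquad G=E+F-g>1,\qquad\tau+G=1+D.$$
Also $\tau+F=b_k-c_k\ge c_{k-1}\ge1/\mu$, so $F>\xi+0.137$.

The number $n+h$ is a record $c_l$ with $l>k$. By (2), Proposition 2 and $d_l\ge D$,
$$n+h\le\mu c_{l-1}-d_l=\mu(1+D)-\lambda d_l\le1+\xi.$$
Hence $g+h\le\xi$, and $\theta=\xi+0.52g<0.396$.

If $r\ge2$, then $E\le h$, and (I1) gives $G\le\theta+\lambda h\le3.52\xi<1$. So $r=1$ and $h=0$. If $i=1$, then (I3) gives $G\le\theta<1$. So $i\ge2$. Moreover, (I1) gives
$$F=\sigma+g\le\xi+\mu g<0.656.$$
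If $i\ge3$, then (I2) gives $0.48F\le\xi-g$. Eliminating $g$ yields $1.7296F\le\lambda\xi$, so $F<1.46\xi<\xi+0.12$, which is false. Thus $i=2$ and $H=F$.

If $j=1$, then (I5) gives $G\le\theta+0.52F<1$. So $j\ge2$ and $T_e\ge G>F$. Now (7) with $\beta=F$ gives $(1-\mu D)F\le\lambda D\xi+o(1)$, and (8) gives $F<0.33$. Finally (I3) gives $G\le\theta+\mu F<0.9$, a contradiction. ∎

### 4.2 Rigidity

At a large pivot $n$, put $\beta=\min(T_e,T_f)$. By Theorem 1 and Lemma 5(i), $\beta$ is finite and $\lambda(D+\beta)<n+\beta$. That is,
$$\lambda D+\mu\beta<n. \tag{12}$$
With (3) and (4), this gives $D+\beta<n/\mu<D+G$. Hence $\beta<G$ and $\beta<E+F$. By Lemma 5, at least one of the following holds.

- **(a)** Every run of $e$ has length $r$, and $h\le\beta$.
- **(b)** Every run of $f$ has length $i$, and $H\le\beta$.

Restrictions of this kind are familiar for subshifts of low complexity [3]. Here the initial word $S$ must be tracked as well.

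By (3) and (4), the number $A=D+G$ satisfies
$$A>0.657(n+h). \tag{13}$$
If $\rho=0$ and $r=i=1$, then (I3) would give $A\le0.52n$. Therefore
$$\rho=0\ \text{ and }\ i=1\ \Longrightarrow\ r\ge2. \tag{14}$$

**Definition 3.** A pivot is *regular* if $\rho=0$, $n\le\lambda F+\mu D$ and $G\le2F+\mu D$. It is *standard* if $\rho=0$ and $r=1$.

A pivot with $\rho=0$ and $F>E$ is regular, because then $n<2F$ and $G<2F$.

**Lemma 7.** *Under (1), there are arbitrarily large regular pivots.*

*Proof.* By Theorem 1, $2D(m)-m\to-\infty$. So there are arbitrarily large $m_0$ such that
$$2D(m)-m<2D(m_0)-m_0\quad\text{for all }m>m_0.$$
The level $m_0+1$ is then simple. Lemma 4(ii) gives a pivot $n>m_0$ with $D(n)=D(m_0)$ and $n-m_0\le\min(E,F)$. Taking $m=n+\beta$ and using Lemma 5(i), we obtain $\beta<n-m_0\le\min(E,F)$.

In case (a), it follows that $j=r=1$ and $h<F$. If $i=1$, then (I5) gives $A+F\le0.52n+\mu h$, which contradicts (13) and $F>h$. So Lemma 6(i) applies and yields a regular pivot.

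In case (b), it follows that $i=1$, so Lemma 6(ii) applies. If $\rho=0$, then $r\ge2$ by (14), and the new pivot is regular.

Suppose finally that (b) holds with $\rho>0$. Then $G=E$, and $n+h\le\mu(\tau+E)$. If $r\ge2$, then $E\le h\le0.52n$, so $\mu\tau\ge n-0.52h$ and $D>0.48n$, contradicting (12). Hence $r=1$. The new pivot has $\rho'=0$, $F'=E$ and $D'=D$. It is regular because
$$n'=n+E\le\lambda E+\mu D,\qquad G'=h+E+F=n+h+D-\tau\le\mu E+\mu D.\qquad∎$$

**Lemma 8.** *Under (1), every large regular pivot is of one of the following types.*

1. *(a) holds, $r=1$ and $i\ge2$.*
2. *(b) holds, $r\ge2$ and $i=1$.*
3. *(a) holds, $r\ge2$, $i\in\{2,3\}$ and $h<F/5$.*

*Proof.* Measure lengths in units of $n$. Then $h=(r-1)E\le0.52$, $E+F>1$ and $A>0.657(1+h)$.

**Case (a).** By (I5),
$$0.137+2.657h+H+F<\lambda\max(h,H).$$
Thus $H>h$ and $i\ge2$. If $r=1$, the pivot is of type 1. Let $r\ge2$, so that $E\le h$ and $h+F>1$. If $i=2$, the displayed inequality gives $2.657h<0.52F$, and the pivot is of type 3.

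Let $i\ge3$. If $\sigma\le h$, then (I2) gives $A+2F\le0.52+\lambda h$. This implies $2.137<3.863h$, which is false. So $\sigma>h$, and (I2) with $\sigma<F$ gives
$$h+(i-2.52)F<0.52.$$
Since $h+F>1$, we get $i=3$ and $h<1/13$. The pivot is again of type 3.

**Case (b).** If $i=1$, the pivot is of type 2 by (14). We show that $i\ge2$ is impossible. It would imply
$$\sigma<F\le H\le\beta<\min(G,1/\mu).$$
Put $J=(j-1)E$ and $M=\operatorname{dep}(e^rf^ie^jf^ie)$. Comparing runs as in Lemma 5 gives
$$M=\begin{cases}\max(h,H)&\text{if }j=r,\\ \max\big(h,H,J,\sigma+\min(r,j)E\big)&\text{if }j\ne r.\end{cases}$$
Inequality (5) for this prefix, together with $E+F>1$, gives
$$0.48+A+h+J+2H<\lambda M. \tag{15}$$
If $M=H$, then $1.137<0.52H$. If $M=h$, then $1.137<0.863h$. Both are false, so $M\notin\{h,H\}$ and $j\ne r$.

If $j<r$, then $J<h$, so $M=\sigma+jE=G+J\le H+h$. Now (15) gives $0.48+h+2H<\mu(H+h)$. Hence $0.48<0.52h$, which is false.

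So $j>r$, and (I4) reads $A+2h+H\le0.52+\lambda\max(h,H)$. By (13) this forces $H>h$, and therefore
$$A+2h\le0.52+\mu H<1.52. \tag{16}$$
It follows that $h<0.325$. Since $E>1-F>0.342$, we must have $r=1$. Thus $h=0$, $J\ge E$ and $M=\max(G,J)$.

If $M=G$, then (15) gives $0.48+E+2H<\mu G$. Using $E+H>G$ and (16), we obtain
$$0.48+H<0.52G\le0.2704+0.7904H,$$
which is false.

So $M=J$, and (15) gives $0.48+A+2H<\mu J$. The prefix $ef^ie^j$ has depth $\max(G,H)=G$, so (5) gives $J\le0.52+\mu G-H-D$. Eliminating $J$,
$$2.52D+3.52H<0.3104+1.3104G.$$
By regularity, $1\le\lambda F+\mu D$ and $G\le2F+\mu D$. The right side is therefore at most $2.47D+3.41F$. This contradicts $H\ge F$. ∎

**Theorem 2.** *If (1) holds, then $\mathbf s$ is quasi-Sturmian. Moreover, it has an infinite chain of standard pivots with $F>E$ and $i\in\{2,3\}$, each obtained from the preceding one by*
$$n'=n+(i-1)F,\quad S'=Se,\quad e'=f,\quad f'=f^{i-1}e,\quad\sigma'=\sigma+E. \tag{17}$$

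*Proof.* Start from a large regular pivot. Apply Lemma 6(i) at pivots of types 1 and 3, and Lemma 6(ii) at pivots of type 2. Each new pivot has $\rho=0$ and $F>E$, so it is regular and the process continues forever. Discard the first pivot.

At a pivot of type 1, (I2) gives $H\le0.52n+\mu\sigma<2.56F$, so $i\le3$. Hence a step from a pivot of type 1 or 3 produces
$$r'\le2,\qquad F'=F+rE<2F=2E'.$$
The new pivot cannot be of type 3. It is either of type 1, or of type 2 with $r'=2$, in which case the pivot after it is of type 1.

A step of type 2 lowers $r$, so a pivot of type 1 or 3 is eventually reached. After that, type 3 never occurs. Steps of types 1 and 2 pass only through simple levels, so $D(m)$ is eventually constant. Formula (17) describes a step of type 1, followed by a step of type 2 when $i=3$. ∎

## 5 The optimal profile and the extremal sequences

### 5.1 The chain of standard pivots

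Put $\omega=F-\sigma>0$. By (17),
$$(F,E,\omega)\longmapsto\begin{cases}(F+E,\ F,\ \omega)&\text{if }i=2,\\(2F+E,\ F,\ \omega+F)&\text{if }i=3.\end{cases}$$
In particular, $E<F<3E$ after the first step of the chain in Theorem 2.

**Proposition 3.** *Under (1), the exponents $i$ along this chain eventually repeat the pattern $2,2,3$.*

*Proof.* Since $\theta<0.52(E+F)$, inequalities (I1) and (I2) give
$$\omega\ge0.48F-0.52E, \tag{18}$$
$$\mu\omega\le0.04F+0.52E\qquad\text{if }i=3. \tag{19}$$
If $i=2$ from some point on, then $\omega$ is constant while $F/E\to(1+\sqrt5)/2$, which contradicts (18). So $i=3$ occurs infinitely often.

At a late pivot with $i=3$, scale the triple to $(1,x,\omega)$ with $x<1$. The next triple is $(2+x,1,1+\omega)$. It violates (19), so its exponent is $2$. Thus two consecutive exponents are never both $3$. Our pivot therefore arose from a step with $i=2$, so $x<3/4$. By (18), $\omega>0.09$.

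The second triple after our pivot is $(3+x,2+x,1+\omega)$. It also violates (19), since $\mu(1+\omega)>1.65>1.16+0.56x$. So its exponent is $2$.

The third triple is $(5+2x,3+x,1+\omega)$. If its exponent were $2$, the fourth would be $(8+3x,5+2x,1+\omega)$, and (18) would give $\omega\ge0.24+0.4x$. This contradicts (19) at the original pivot. So the third exponent is $3$. ∎

**Proposition 4.** *Suppose that $\mathbf s$ is quasi-Sturmian and has a chain (17) of standard pivots whose exponents repeat the pattern $2,2,3$. Then $\kappa(\mathbf s)=\gamma$ and $nlc(\mathbf s_N)\ge\gamma N-O(1)$.*

*Proof.* At each pivot of the chain, the prefixes $ef$, $ef^2$, $ef^i$ and $ef^ie$ have depths $0$, $\sigma$, $\sigma$ and $n'-n$. So the large records are exactly the numbers $n$ and $n+\sigma$.

There are only finitely many repeated crossings, so $d_k$ is bounded. Also $n=E+F+O(1)$ by (3). Since $R(N)=c_k$ for $b_k<N\le b_{k+1}=c_k+c_{k+1}+O(1)$, we have
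$$1/\kappa(\mathbf s)=1+\limsup_{k\to\infty}c_{k+1}/c_k.$$

Between successive pivots with $i=3$, the triple changes by
$$(F,E,\omega)\longmapsto(5F+2E,\ 3F+E,\ \omega+F).$$
This map has eigenvalues $3+\sqrt{10}$, $3-\sqrt{10}$ and $1$. At these pivots, therefore,
$$E=xF+O(1),\qquad\omega=\tfrac x3F+O(1),\qquad x=\tfrac{\sqrt{10}-2}{2}.$$
Up to $O(1)$, the successive records through one period are $F$ times
$$1+x,\quad2+\tfrac{2x}3,\quad3+x,\quad4+\tfrac{5x}3,\quad5+2x,\quad7+\tfrac{8x}3,\quad8+3x.$$
Their consecutive ratios are approximately $1.510$, $1.500$, $1.387$, $1.240$, $1.387$ and $1.140$. The first is exactly $(10+4\sqrt{10})/15=1/\gamma-1$. Both assertions follow. ∎

### 5.2 The main theorem

Let $\psi$ be the morphism $0\mapsto01001001$, $1\mapsto010$, and define
$$\mathbf t=1001\,\psi(1001)\,\psi^2(1001)\cdots=1001\,\psi(\mathbf t).$$
The sequence $0\mathbf t$ is the fixed point of $0\mapsto01001010$, $1\mapsto010$, which appears in [2].

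**Theorem 3.** *Let $\mathbf s$ be any infinite sequence over $\mathbb Z_q$, $q\ge2$. Then*
$$\liminf_{N\to\infty}\frac{nlc(\mathbf s_N)}N\le\gamma=\frac{25-4\sqrt{10}}{31}.$$
*Moreover, the following are equivalent.*

*(i) $\kappa(\mathbf s)>25/63$.*

*(ii) $\kappa(\mathbf s)=\gamma$.*

*(iii) $\mathbf s=S\,\phi(\mathbf t)$ for a finite word $S$ and a morphism $\phi:\{0,1\}^*\to\mathbb Z_q^{\,*}$ with $\phi(01)\ne\phi(10)$.*

*When they hold, $nlc(\mathbf s_N)\ge\gamma N-C$ for all $N$, with $C$ depending on $\mathbf s$.*

*Proof.* By Theorem 2 and Propositions 3 and 4, (i) implies (ii) and the last assertion. Since $25/63<\gamma$, this proves the upper bound, and (ii) implies (i).

For $i=2,3$, let $\psi_i$ be the morphism $1\mapsto0$, $0\mapsto0^{i-1}1$. Then $\psi=\psi_2\psi_2\psi_3$.

*(i) implies (iii).* Choose a pivot from which the pattern $2,2,3$ repeats, and put $\phi(1)=e$ and $\phi(0)=f$. These words end in different letters, so $\phi(01)\ne\phi(10)$. Step (17) replaces $(S,\phi)$ by $(S\phi(1),\phi\psi_i)$. A full period therefore replaces it by $(S\phi(1001),\phi\psi)$. Iterating gives $\mathbf s=S\phi(\mathbf t)$.

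*The sequence $\mathbf t$ satisfies (ii).* For every $k$, a tail of $\mathbf t$ is a product of the words $\psi^k(0)$ and $\psi^k(1)$. In both words, the ratio of ones to zeros tends to the irrational number $(\sqrt{10}-2)/2$. So $\mathbf t$ is not ultimately periodic, and the letter frequencies in its factors converge uniformly as the length grows.

We have
$$\mathbf t=1\psi_2(\mathbf t'),\qquad\text{where }\ \mathbf t'=1\psi_2(\mathbf t''),\quad\mathbf t''=1\psi_3(\mathbf t),$$
and all three sequences begin with $10$. Level $0$ is a standard pivot of $\mathbf t$, with $e=1$ and $f=0$.

Suppose that the block sequence at a standard pivot is $1\psi_i(\mathbf v)$, where $\mathbf v$ begins with $10$ and we write $1,0$ for $e,f$. Then Lemma 6(i) applies, followed by Lemma 6(ii) if $i=3$. This gives step (17), passes only through simple levels, and produces the block sequence $\mathbf v$. By induction, $\mathbf t$ satisfies the hypotheses of Proposition 4. Hence $\kappa(\mathbf t)=\gamma$.

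*(iii) implies (i).* Put $U=\phi(0)$ and $V=\phi(1)$. Two infinite products of these words, one starting with $U$ and the other with $V$, differ within their first $|UV|$ letters. This is clear if neither word is a prefix of the other. If, say, $V=UV'$, cancel the initial $U$ and apply induction to the noncommuting pair $U,V'$.

Consequently, if $v$ is special in $\mathbf t_N$, then a word beginning with $\phi(v)$ is special in the prefix of $\mathbf s$ of length $|S\phi(\mathbf t_N)|+|UV|$. By the uniform letter frequencies, there is $c>0$ with $|\phi(v)|=(c+o(1))|v|$ for long factors $v$ of $\mathbf t$. Therefore $\kappa(\mathbf s)\ge\kappa(\mathbf t)>25/63$. ∎

**Corollary 1.** *Fix $q\ge2$, $\alpha>\gamma$ and a constant $C$. Only finitely many finite sequences $X$ over $\mathbb Z_q$ satisfy $nlc(Y)\ge\alpha|Y|-C$ for every nonempty prefix $Y$ of $X$. For $\alpha=\gamma$ and a suitable $C$, such sequences exist for every length.*

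*Proof.* These sequences form a finitely branching tree. If it were infinite, König's lemma would give an infinite sequence with $\kappa\ge\alpha$, contrary to Theorem 3. For the second claim, take the prefixes of $\mathbf t$. ∎

**Example 1.** Table 2 gives the start of the profile of $\mathbf t=10010100100100101\cdots$. It is computed from (17) and $b_k=c_k+c_{k-1}+2$.

**Table 2.** The first jumps in the profile of $\mathbf t$.

| $N$ | 2 | 4 | 6 | 8 | 11 | 17 | 25 | 33 | 44 | 55 | 74 | 112 | 161 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $nlc(\mathbf t_N)$ | 1 | 2 | 3 | 4 | 6 | 10 | 14 | 18 | 25 | 29 | 44 | 67 | 93 |

**Example 2.** The small values of $\kappa$ have no gaps. For $1<a\le3/2$, let $l_k=k+\lfloor a^k\rfloor$ and $\mathbf s=0^{l_1}10^{l_2}1\cdots$. A repeated factor contains at most one $1$, and $l_{k+1}<l_k+l_{k-1}$ for large $k$. So the large records are the lengths of the words $0^{l_{k-1}}10^{l_k}$, set at the times $l_k+\sum_{b\le k}(l_b+1)$. Hence
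$$\kappa(\mathbf s)=\frac{a^2-1}{a^2(2a-1)},$$
and every value in $(0,5/18]$ occurs.

**Remark 1.** Let $R'(m)$ be the length of the shortest prefix containing all factors of length $m$. This is the function studied in [2]; see also [1, Section 9]. If $\mathbf s$ is not ultimately periodic, then $nlc(\mathbf s_{R'(m)})\ge m$. Theorem 3 therefore implies
$$\limsup_{m\to\infty} R'(m)/m\ge1/\kappa(\mathbf s)\ge1/\gamma.$$
The first inequality can be far from an equality. For arbitrary words $W_k$ of length $2^k$, the sequence $W_10^{2}1\,W_20^{4}1\,W_30^{8}1\cdots$ has $\kappa>0$. Yet it may contain every finite word, and then $R'(m)\ge q^m$.

## 6 Conclusion

Over every finite alphabet with at least two letters, the maximum of $\liminf nlc(\mathbf s_N)/N$ is $(25-4\sqrt{10})/31$. This maximum is isolated, and Theorem 3 lists all sequences attaining it. They have only $m+O(1)$ factors of length $m$, so a profile close to the optimum is evidence of strong structure rather than of randomness.

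The threshold $25/63$ comes from the proof and is not claimed to be best possible. It would be interesting to find the second largest value of $\kappa$, and the supremum of $\kappa$ over sequences that are not quasi-Sturmian.
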